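\documentclass{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\ba}{\boldsymbol{a}}

\begin{document}

\title{Failure of Calibration is Typical, Even with Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Belot2013} showed that a forecaster who sees only the past is noncalibrated on a residual set of data sequences. The same is shown here for a forecaster who may also consult any finite amount of the future, so long as the outcome being forecast is withheld. Even that outcome may be disclosed on a set of days of lower density less than $1/2$. Neither the finiteness nor the bound on density can be dropped. With $L$ days of foresight, the unavoidable error per day on typical sequences is of exact order $1/(L+1)$.
\end{abstract}

\maketitle

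\section{Introduction}

Suppose that the weather at some place is recorded as an infinite binary sequence, with a one for each snowy day and a zero for each snowless day. A forecaster is to attach a probability of snow to each day. Ordinarily she has only the record of earlier days to go on. But she might be shown next week's weather as well, and be asked to fill in the one missing entry. This is the position of anyone who imputes a missing observation or makes leave-one-out predictions. (If it seems that yesterday's look ahead must give today's weather away, imagine a separate forecaster for each day, with no communication between them.)

\emph{Notation.} The data sequence is $\ba=(a_1,a_2,\ldots)$, the forecast for day $k$ is $\pi_k$, and the \emph{discrepancy} is $d_k=a_k-\pi_k$. Day $k$ is \emph{high} if $\pi_k\geq 1/2$, in which case we put $h_k=1$. Otherwise it is \emph{low} and $h_k=0$. Among the first $n$ days there are $N_n^+$ high days and $N_n^-$ low days, and the discrepancies over these sum to $D_n^+$ and $D_n^-$ respectively. The \emph{total error} is $E_n=|D_n^+|+|D_n^-|$. We write $z_k=a_k-1/2$.

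A forecaster is \emph{high-low calibrated} for $\ba$ if, for each choice of sign, either $N_n^\pm$ is bounded or $D_n^\pm/N_n^\pm\to 0$. This asks very little. Yet \citet{Oakes1985} and \citet{Dawid1985} observed that no forecaster who sees only the past can guarantee it, since Nature can put snow on exactly the low days. \citet{Schervish1985} found uncountably many bad sequences for each such forecaster. \citet{Belot2013}, by running the Oakes--Dawid strategy inside a Banach--Mazur game, showed that the bad sequences are typical in the sense of Baire category.

There are kindred category theorems for tests tailored to the forecaster's prior \citep{Dekel2006}, for other criteria of successful learning \citep{Belot2020}, and for randomness relative to non-vacuous interval forecasts \citep{DeCooman2022}. In the other direction, a forecaster who randomizes in secret can be calibrated almost surely on each sequence \citep{Foster1998,Vovk2005}. Throughout this work, forecasts make no use of later outcomes.

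Does Belot's theorem depend on that restriction? Its proof does. Group the days into consecutive pairs, and let the first day of a pair be high just when the second is snowy, and the second be high just when the first is snowless. Whatever Nature does, $h_k=a_k$ for exactly one day of each pair. This trick, familiar from hat-guessing puzzles \citep{Butler2008}, shows that one day of foresight is enough to block the Oakes--Dawid strategy. Indeed, with the axiom of choice one can guess all but finitely many bits of every sequence correctly, each from the other bits \citep[a theorem of Gabay and O'Connor; see][]{Hardin2008}.\footnote{For the proportion of correct guesses that measurable strategies can achieve on random sequences, see \citet{Eldredge2025}.} And \citet{Aggarwal2011} showed that in auction design, knowledge of the other inputs can take the place of randomization. One might therefore expect that enough foresight would do for a forecaster what secret coin tosses do.

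The main purpose of this note is to show that no finite amount will. If each forecast depends on finitely many days other than the day in question, however many and wherever located, then high-low calibration fails for typical sequences (Proposition~\ref{main}). Foresight does reduce the total error, and we determine by how much: with $L$ days of it, the error per day is of order $1/(L+1)$ at best (Propositions~\ref{size} and~\ref{converse}). We also show that the hypothesis of finiteness is close to the weakest possible. There is a forecaster who never sees the day in question, whose forecasts are pointwise limits of forecasts of the finite kind, and who is high-low calibrated for \emph{every} sequence.

\section{Foresight and Residual Sets}

Let $\mathcal{C}$ be the space of infinite binary sequences with the product topology. For a finite string $w$, of length $|w|$, let $B_w$ be the set of sequences that begin with $w$. A subset of $\mathcal{C}$ is \emph{residual} if it contains a countable intersection of dense open sets, and a property holds for \emph{typical} sequences if it holds on a residual set. Call $U\subseteq\mathcal{C}$ \emph{enforceable} if every string $w$ has an extension $w'$ with $B_{w'}\subseteq U$. Such a set has dense interior, so a countable intersection of enforceable sets is residual.

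By a \emph{forecasting system} we will mean any sequence of functions $\pi_k\colon\mathcal{C}\to[0,1]$. The system is \emph{blind on day $k$} if $\pi_k$ is unaffected by changing $a_k$, and \emph{blind} if it is blind on every day. We distinguish three limits on what else it can see.
\begin{itemize}
\item It has \emph{finite foresight} if each $\pi_k$ depends on only finitely many bits. By K\"onig's lemma, this covers any procedure that inspects days one at a time, guided by what it finds, and always eventually stops.
\item It has \emph{range} $L(\cdot)$ if $\pi_k$ depends only on $a_1,\ldots,a_{k+L(k)}$. Here $L(\cdot)$ is a nondecreasing function with nonnegative integer values.
\item It \emph{makes at most $L$ inspections} if $\pi_k$ is found by reading $a_1,\ldots,a_{k-1}$ and then at most $L$ bits after $a_k$, each chosen in the light of the bits already read.
\end{itemize}
The systems considered by Belot are the blind systems of range zero.

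\section{Noncalibration is Typical}

Nature cannot frustrate every forecast. She can, however, ensure that no high day is snowy, by giving the forecaster as little snow as will provoke a high forecast.

\begin{lem}\label{least}
Consider a system that is blind on each day outside a set $R$. Let $u$ be a string, let $n>|u|$, and let $K=\{|u|+1,\ldots,n\}$. Let $X$ be the set of sequences that begin with $u$ and have no snow in $K\cap R$ or after day $n$. Then either
\begin{itemize}
\item[(I)] no sequence in $X$ has a high day in $K$; or
\item[(II)] some sequence in $X$ has a high day in $K$, and has no snow on any of its high days in $K$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that (I) fails. Among the sequences in $X$ with a high day in $K$, take one with the fewest snowy days. If some $k\in K$ were both high and snowy, then $k\notin R$, so removing the snow from day $k$ would leave that day high. The result would be a member of $X$ with a high day in $K$ and less snow, a contradiction.
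\end{proof}

\begin{prop}\label{main}
Let $R$ be a set of days whose lower density $\rho=\liminf_n |R\cap[1,n]|/n$ is less than $1/2$. Let $F$ be a forecasting system with finite foresight that is blind on each day outside $R$. Then for typical data sequences, $F$ is not high-low calibrated. In fact, for typical sequences at least one of the following holds.
\begin{itemize}
\item[(i)] There are infinitely many high days, and the relative frequency of snow on them has lower limit $0$. Hence $\liminf D_n^+/N_n^+\leq -1/2$.
\item[(ii)] There are infinitely many low days, and the relative frequency of snow on them has upper limit at least $1-\rho$. Hence $\limsup D_n^-/N_n^-\geq 1/2-\rho$.
\end{itemize}
\end{prop}

\begin{proof}
For $j\geq1$, let $U_j$ be the set of sequences for which there is an $n$ such that, among the first $n$ days, either at least $j$ are high and the proportion of these that are snowy is less than $1/j$, or at least $j$ are low and the proportion of these that are snowy exceeds $1-\rho-1/j$. A sequence in every $U_j$ satisfies one of these alternatives for infinitely many $j$, and so satisfies (i) or (ii). It suffices to show that each $U_j$ is enforceable.

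Given $w$, we try to build strings $u_0=w,u_1,u_2,\ldots$, each extending the last. Suppose that $u_i$ has been built, and that alternative (II) of Lemma~\ref{least} holds for $u=u_i$ and some $n$. Take the sequence that it provides, and let $u_{i+1}$ be an initial segment long enough to include day $n$ and all the bits on which $\pi_1,\ldots,\pi_n$ depend. The days after $n$ in this segment are snowless. So for every sequence that begins with $u_{i+1}$, the days $|u_i|+1,\ldots,|u_{i+1}|$ include a high day and include no snowy high day.

If the construction never stops, take $i>j(|w|+1)$. Any sequence that begins with $u_i$ has at least $i$ high days among its first $|u_i|$ days, and at most $|w|$ of them are snowy. Thus $B_{u_i}\subseteq U_j$.

If the construction stops at a string $u$, then (I) holds for $u$ and every $n>|u|$. Consider the member of $X$ that has snow throughout $K\setminus R$. Among its first $n$ days, between $n-|u|$ and $n$ are low, and at least $n-|u|-|R\cap[1,n]|$ are both low and snowy. For a suitable large $n$ it therefore meets the second condition in the definition of $U_j$. A long enough initial segment $w'$ of this sequence fixes $a_1,\ldots,a_n$ and $\pi_1,\ldots,\pi_n$, and then $B_{w'}\subseteq U_j$.
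\end{proof}

Belot's theorem is the special case of range zero and empty $R$. For empty $R$ the mean discrepancy $1/2$ cannot be improved, as the constant forecast $1/2$ shows. And since residual sets are closed under countable intersection, a typical sequence defeats all computable blind systems with finite foresight at once.

When $R$ is empty, the proof works equally well if days are sorted by any threshold $\theta\in(0,1)$ in place of $1/2$. It needs finite foresight only to ensure that each $h_k$ is constant near each of the countably many sequences that are eventually zero. So it also applies to blind systems in which each $\pi_k$ is merely continuous, and may depend on the whole future, provided that $\theta$ is not one of the countably many values taken by the $\pi_k$ at those sequences.

Proposition~\ref{main} leaves it open that the badly forecast days might be a vanishing fraction of all days. The next result shows that when foresight is bounded they are not.

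\begin{prop}\label{size}
Let $F$ be a blind forecasting system.
\begin{itemize}
\item[(a)] If $F$ has range $L(\cdot)$, where $L(n)/n\to0$, then for typical sequences
\[
\limsup_{n\to\infty}\frac{(L(n)+1)E_n}{n}\geq\frac1{24}.
\]
\item[(b)] If $F$ makes at most $L$ inspections, then for typical sequences
\[
\limsup_{n\to\infty}\frac{E_n}{n}\geq 2^{-L-3}.
\]
\end{itemize}
\end{prop}

\begin{proof}
For $t\in[0,1]$, put $\Phi_n=\sum_{k\leq n}(h_k-t)z_k$. Since $z_k\geq d_k$ on high days and $z_k\leq d_k$ on low days,
\begin{equation}\label{phi}
\Phi_n\geq(1-t)D_n^+-tD_n^-\geq-E_n.
\end{equation}
Fix a string $w$ of length $s$, and let $n>s$. We will choose $t$ and extend $w$ so as to make $\Phi_n$ very negative. The first $s$ days contribute at most $s/2$ to $\Phi_n$, whatever follows them.

(a) Put $L=L(n)$, $m=2L+1$, and $t=1/(2m)$. We append to $w$ a succession of $\lfloor(n-s)/(m+L)\rfloor$ blocks, each consisting of $m$ chosen bits followed by $L$ zeros. To choose the $m$ bits, apply Lemma~\ref{least}, with $R$ empty, to the string built so far and the next $m$ days. In case (I) take $m$ ones. In case (II) copy the bits from the sequence provided. The $L$ zeros ensure that the forecasts for these $m$ days are the same as on the corresponding member of $X$, whatever comes after the block. So no day in the block is both high and snowy.

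In case (I), the sums over the block satisfy $\sum h_kz_k\leq0$ and $\sum z_k=(L+1)/2$. In case (II), they satisfy $\sum h_kz_k\leq-1/2$ and $\sum z_k\geq-(3L+1)/2$. In either case the block contributes to $\Phi_n$ at most
\[
-\frac{L+1}{4m}=-\frac12+\frac{3L+1}{4m}\leq-\frac18 .
\]
Fill the remaining days up to $n$ with zeros. There are at most $3L$ of them, and together they contribute at most $3Lt/2<1/2$. By \eqref{phi}, every sequence that begins with the resulting string has
\[
E_n\geq\frac18\left\lfloor\frac{n-s}{3L+1}\right\rfloor-\frac{s+1}2\geq\frac{n}{24(L(n)+1)}-s-1 .
\]
Since $n/(L(n)+1)\to\infty$, it follows that for each $j$ the set of sequences with $(L(n)+1)E_n/n>1/24-1/j$ for some $n\geq j$ is enforceable. This proves (a).

(b) Put $t=2^{-L-2}$. We use the method of conditional expectations. Let $\mathbb{E}_i$ denote expectation given $a_1,\ldots,a_i$ when the remaining bits are fair coin tosses, and let $V_i=\mathbb{E}_i\Phi_n$. By blindness, the terms with $k>i$ have conditional expectation zero. So for $i\leq n$,
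\[
V_i=\sum_{k\leq i}(\mathbb{E}_ih_k-t)z_k .
\]
For $k\leq i$, the value of $h_k$ is settled by reading at most $L$ of the random bits, so $\mathbb{E}_ih_k$ is an integer multiple of $2^{-L}$.

Now fix $a_1,\ldots,a_{i-1}$, and subtract the value of $V_i$ for $a_i=0$ from its value for $a_i=1$. As $z_k=\pm1/2$, the difference lies in $2^{-L-1}\mathbb{Z}-t$, and so has absolute value at least $t$. The average of the two values is $V_{i-1}$. Hence one choice of $a_i$ gives $V_i\leq V_{i-1}-t/2$. Making such a choice for $i=s+1,\ldots,n$ yields
\[
V_n\leq s/2-(n-s)2^{-L-3}.
\]
Since $\Phi_n$ depends on finitely many bits, some further finite extension forces $\Phi_n\leq V_n$. By \eqref{phi}, for each $j$ the set of sequences with $E_n/n>2^{-L-3}-1/j$ for some $n\geq j$ is enforceable.
\end{proof}

\section{What Foresight Can Achieve}

We now show that these results are sharp in several respects.

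\begin{prop}\label{converse}\leavevmode
\begin{itemize}
\item[(a)] There is an absolute constant $C'$ such that, for every range $L(\cdot)$, some blind system of that range satisfies
\[
E_n\leq 8\sum_{k\leq n}\frac1{L(k)+1}+C'\sqrt n\log n
\]
for all data sequences and all $n\geq2$.
\item[(b)] There is a blind system that is high-low calibrated for every data sequence, and in which each $\pi_k$ is a pointwise limit of functions of finitely many bits. For typical sequences, each of its forecasts is settled by a finite initial segment.
\item[(c)] There is a system of range zero, blind on the even-numbered days, that is high-low calibrated for every data sequence.
\end{itemize}
\end{prop}

By (b) and (c), Proposition~\ref{main} becomes false if we admit forecasts of the first Baire class, or if we admit $\rho=1/2$. By (a) and Proposition~\ref{size}, the best bound on $\limsup E_n/n$ that a blind system of constant range $L$ can secure lies between $1/(24(L+1))$ and $8/(L+1)$, whether the bound is to hold for typical sequences or for all. For range $\lfloor k^\gamma\rfloor$, with $0<\gamma<1/2$, the best total error is likewise of exact order $n^{1-\gamma}$. Any range that tends to infinity, however slowly, suffices for $E_n=o(n)$ on all sequences, while no bounded number of inspections suffices even on a nonmeagre set.\footnote{For $L$ freely placed inspections, these results put the best error per day between $2^{-L-3}$ and $8/(L+1)$. Its exact order is not determined here.}

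The proof has two ingredients. The first is a forecaster who sees only the past, but who may count a share $t_k$ of day $k$ as high and the rest as low. It is a variant of the defensive forecasting method of \citet{Vovk2005}. Put $g(x)=\sqrt{x+4}\,\log(x+4)$.

\begin{lem}\label{shares}
There are functions $p_k\in\{0,1/2,1\}$ and $t_k\in[0,1]$ of $a_1,\ldots,a_{k-1}$, with $t_k=p_k$ whenever $p_k\neq1/2$, such that the quantities
\begin{align*}
W_n^+&=\sum_{k\leq n}t_k, & A_n^+&=\sum_{k\leq n}t_k(p_k-a_k),\\
W_n^-&=\sum_{k\leq n}(1-t_k), & A_n^-&=\sum_{k\leq n}(1-t_k)(a_k-p_k)
\end{align*}
always satisfy $|A_n^\pm|\leq Cg(W_n^\pm)$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Let $\lambda$ range over $1/2,1/4,1/8,\ldots$, and put
\[
\Psi_n=\sum_{\pm}\sum_\lambda\lambda^2\exp(\lambda A_n^\pm-\lambda^2W_n^\pm),\qquad
\alpha_n^\pm=\sum_\lambda\lambda^3\exp(\lambda A_n^\pm-\lambda^2W_n^\pm).
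\]
If $A_{k-1}^-<0$, take $p_k=t_k=0$. Failing that, if $A_{k-1}^+<0$, take $p_k=t_k=1$. Otherwise take $p_k=1/2$ and $t_k=\alpha_{k-1}^-/(\alpha_{k-1}^-+\alpha_{k-1}^+)$. Only in the last case can $A^+$ or $A^-$ decrease, and then by at most $1/2$. So $A_n^\pm\geq-1/2$.

Write $\Delta$ for the change from time $k-1$ to time $k$. We have $|\Delta A^\pm|\leq\Delta W^\pm\leq1$, and so $(\Delta A^\pm)^2\leq\Delta W^\pm$. Since $\exp(x-x^2)\leq1+x$ for $|x|\leq1/2$, it follows that
\[
\Delta\Psi\leq\alpha_{k-1}^+\Delta A^++\alpha_{k-1}^-\Delta A^-.
\]
When $p_k=1/2$, the right side is $(\alpha_{k-1}^-(1-t_k)-\alpha_{k-1}^+t_k)z_k=0$. When $p_k=0$, it is at most $\alpha^-_{k-1}\leq\sum_\lambda\lambda^3\exp(-\lambda^2W_{k-1}^-)$, and $W^-$ increases by one. So all the days with $p_k=0$ together add to $\Psi$ at most
\[
\sum_\lambda\sum_{r\geq0}\lambda^3\exp(-\lambda^2r)\leq\sum_\lambda2\lambda=2 .
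\]
The same holds for the days with $p_k=1$. As $\Psi_0=2/3$, we always have $\Psi_n\leq5$. Therefore, for each $\lambda$,
\[
A_n^\pm\leq\lambda W_n^\pm+\lambda^{-1}\log(5\lambda^{-2}).
\]
Choose $\lambda$ with $\sqrt{W_n^\pm+4}\leq\lambda^{-1}<2\sqrt{W_n^\pm+4}$.
\end{proof}

The second ingredient uses foresight to round the shares to zero or one. The idea of rounding by a flow along the edges of a cube comes from \citet{Aggarwal2011}. We need to control all partial sums, for which compare \citet{Knuth1995}.

\begin{lem}\label{round}
For each $T$ there are functions $h_1^T,\ldots,h_T^T\colon\{0,1\}^T\to\{0,1\}$ such that $h_k^T$ does not depend on $a_k$, such that $h_k^T=t_k$ whenever $t_k\in\{0,1\}$, and such that for all $a\in\{0,1\}^T$, $n\leq T$, and $b\in\{0,1\}$,
\[
\Bigl|\sum_{k\leq n,\ a_k=b}\bigl(h_k^T(a)-t_k(a)\bigr)\Bigr|<1 .
\]
\end{lem}

\begin{proof}
Form a network that has, for each $a\in\{0,1\}^T$, the two directed paths
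\begin{gather*}
\text{source}\to(a,0,T)\to(a,0,T-1)\to\cdots\to(a,0,1),\\
(a,1,1)\to(a,1,2)\to\cdots\to(a,1,T)\to\text{sink}.
\end{gather*}
Whenever $a$ and $a'$ differ only in that $a_k=0$ and $a_k'=1$, add a cross arc from $(a,0,k)$ to $(a',1,k)$ carrying the amount $t_k(a)=t_k(a')$. These amounts extend uniquely to a flow. The path arc entering $(a,0,n)$ carries $\sum_{k\leq n,\,a_k=0}t_k(a)$, and the path arc leaving $(a,1,n)$ carries $\sum_{k\leq n,\,a_k=1}t_k(a)$.

By the integrality theorem for network flows, any flow in a finite network can be replaced by an integer flow whose value on each arc is the floor or the ceiling of the original value \citep[Chapter 11]{Schrijver2003}. Let $h_k^T(a)=h_k^T(a')$ be the new value on the cross arc above. Conservation of flow shows that the path arcs now carry the corresponding sums of the $h_k^T(a)$. Each has changed by less than one.
\end{proof}

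\begin{proof}[Proof of Proposition~\ref{converse}]
For $T\geq k$, put $\pi_k^T=p_k$, unless $p_k=1/2$ and $h_k^T=0$, in which case put $\pi_k^T=1/2-2^{-k-1}$. This forecast depends only on the first $T$ bits and not on $a_k$. It is high exactly when $h_k^T=1$.

Suppose that, along a given data sequence, the forecast for each day $k$ is $\pi_k^{T(k)}$, for some \emph{horizon} $T(k)\geq k$. Let $J_n$ be the number of maximal intervals in $\{1,\ldots,n\}$ on which the horizon is constant. By Lemma~\ref{round}, the sum of $h_k-t_k$ over the snowy days of such an interval has absolute value less than $2$, and likewise for the snowless days. Since $h_k=t_k$ unless $p_k=1/2$, we also have
\[
D_n^+=-A_n^++\sum_{k\leq n}(h_k-t_k)z_k,\qquad
D_n^-=A_n^--\sum_{k\leq n}(h_k-t_k)z_k+\varepsilon_n,
\]
where $0\leq\varepsilon_n\leq\sum_k2^{-k-1}=1/2$. Consequently
\begin{equation}\label{est}
|N_n^\pm-W_n^\pm|\leq4J_n,\qquad |D_n^\pm|\leq Cg(W_n^\pm)+2J_n+1 .
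\end{equation}

(a) Cut the days into consecutive blocks, giving the block that starts on day $k$ the length $L(k)+1$. Let the horizon for each day be the end of its block. The resulting system is blind and has range $L(\cdot)$.

Let $\ell_1\leq\ell_2\leq\cdots$ be the block lengths. The sum of $1/(L(k)+1)$ over the $i$th block is at least $\ell_i/\ell_{i+1}$. For $i\leq J_n-2$ we have $\ell_{i+1}\leq n$, so $\ell_i/\ell_{i+1}<1/2$ for at most $\log_2n$ of these $i$. Thus
\[
J_n\leq2+\log_2n+2\sum_{k\leq n}\frac1{L(k)+1},
\]
and (a) follows from \eqref{est} and $W_n^\pm\leq n$.

(b) By \eqref{est}, each change of horizon has a bounded cost. The plan is to change horizon only when the weather is about to supply enough high and low days to make that cost negligible.

For $i\geq0$, let $I_i=\{2^i+1,\ldots,2^{i+1}\}$. Call this block \emph{wet} if it contains an interval over which $\sum z_k\geq2^{3i/4}$, and \emph{dry} if it contains an interval over which $\sum z_k\leq-2^{3i/4}$. A block may be both, or neither. Define two fallback forecasts, depending only on the past, by recursion. With $G_n^\pm=\sum_{k\leq n}(a_k-q_k^\pm)$, let
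\[
q_k^-=\begin{cases}0&\text{if }G_{k-1}^-\leq0,\\ 1/2-2^{-k-1}&\text{otherwise,}\end{cases}
\qquad
q_k^+=\begin{cases}1&\text{if }G_{k-1}^+\geq0,\\ 1/2&\text{otherwise.}\end{cases}
\]
On day $k$, search for the first wet block that lies wholly after $k$. If there is none, forecast $q_k^-$. If there is one, search for the first dry block after it. If there is none, forecast $q_k^+$. If there is one, let $T(k)$ be its last day and forecast $\pi_k^{T(k)}$.

The search involves only days after $k$, so the system is blind. If the search is confined to $I_0,\ldots,I_m$, we get a function of finitely many bits, which at any given sequence agrees with $\pi_k$ for all large $m$. For $i\geq4$, a block of ones is wet and a block of zeros is dry. So typical sequences have infinitely many blocks of each kind, and for them $\pi_k$ is settled by the first $T(k)$ bits. It remains to check calibration, and there are three cases.

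\emph{Case 1: finitely many blocks are wet.} Then $\pi_k=q_k^-$ for all large $k$, and only finitely many days are high. Splitting an interval in $\{1,\ldots,n\}$ among the blocks shows that the sum of $z_k$ over it is at most $cn^{3/4}$, for a constant $c$ that depends only on the sequence. Clearly $G_n^-\geq-1/2$. If $G_n^->0$, let $r<n$ be the last time at which $G_r^-\leq0$. Then
\[
G_n^-\leq1+\sum_{r+1<k\leq n}(z_k+2^{-k-1})\leq2+cn^{3/4}.
\]
Since $D_n^-=G_n^-+O(1)$ and $N_n^-=n-O(1)$, the system is calibrated.

\emph{Case 2: infinitely many blocks are wet, and finitely many are dry.} Then $\pi_k=q_k^+$ for all large $k$, and only finitely many days are low. The same argument with signs reversed gives $-1-cn^{3/4}\leq G_n^+\leq1/2$, and the system is calibrated.

\emph{Case 3: infinitely many blocks are wet, and infinitely many are dry.} Then every $T(k)$ is defined and \eqref{est} applies. Let $I_i$ be wet, as witnessed by an interval $K$. Since $p_k\leq1/2$ whenever $t_k<1$, Lemma~\ref{shares} gives
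\[
2Cg(2^{i+1})\geq\sum_{k\in K}(1-t_k)(a_k-p_k)\geq\sum_{k\in K}(1-t_k)z_k\geq2^{3i/4}-\frac12\sum_{k\in K}t_k .
\]
The left side is $o(2^{3i/4})$. So once $i$ exceeds an absolute constant, a wet block $I_i$ adds at least $2^{3i/4}$ to $W^+$. Symmetrically, a dry block $I_i$ adds at least $2^{3i/4}$ to $W^-$. In particular, $W_n^\pm\to\infty$.

Next, $T(k)\neq T(k+1)$ can happen only if $k=2^i$, the block $I_i$ is wet, and the first dry block after $I_i$ comes no later than the first wet block after $I_i$. Let $i_1<\cdots<i_r$ be the indices that arise from changes of horizon with $k<n$, so that $r=J_n-1$. All blocks of index less than $i_r$ are over by day $n$. If $r\geq3$, these include the wet block of index $i_{r-2}$ and a dry block with index in $(i_{r-2},i_{r-1}]$. Both indices are at least $r-3=J_n-4$. So whenever $J_n$ exceeds an absolute constant, both $W_n^+$ and $W_n^-$ are at least $2^{3(J_n-4)/4}$.

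Hence $J_n=O(\log W_n^\pm)$ for each sign. By \eqref{est}, $N_n^\pm/W_n^\pm\to1$ and $D_n^\pm/W_n^\pm\to0$. The system is again calibrated.

(c) Pair day $2i-1$ with day $2i$. Let $f$ be the proportion of snowy days in the most recent earlier pair with the same first bit as this one, or let $f=a_{2i-1}$ if there is no such pair. Forecast $f$ on both days, except that if $a_{2i-1}=0$ and $f=1/2$, forecast $1/2-2^{-i-1}$. The pairs that begin with snow are then high and the others are low. Within each class the discrepancies telescope, apart from the summable adjustments, so $D_n^+$ and $D_n^-$ are bounded.
\end{proof}

\section{Rationality, Foresight, and Confidence}

\citet{Dawid1982} showed that a Bayesian forecaster gives probability one to her own calibration. \citet{Belot2013} set this beside the typicality of failure, and asked whether such confidence can be a requirement of rationality. One might suspect that the tension comes from an unfair arrangement, in which Nature can react to the forecaster and the forecaster cannot react to what Nature will do next. The results above count against that diagnosis.

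For the confidence survives when the forecaster is given $L$ days of foresight. Let $\mu$ be her prior, and let $\pi_k$ be the $\mu$-probability of snow on day $k$ given all the other days up to $k+L$ (or $1/2$, if that condition has probability zero). Let $s_k$ be either $h_k$ throughout or $1-h_k$ throughout. Along each residue class modulo $L+1$, the terms $s_kd_k$ are martingale differences, with conditional variances at most $r_k=\mu(s_k=1\mid a_1,\ldots,a_{k-1})$. Apply the martingale strong law and L\'evy's extension of the Borel--Cantelli lemmas \citep[\S\S 12.13--12.15]{Williams1991}. Almost surely, either only finitely many $s_k$ in the class are nonzero, or the partial sums over the class satisfy $\sum s_k\sim\sum r_k\to\infty$ and $\sum s_kd_k=o(\sum r_k)$. Adding over the classes shows that she is high-low calibrated with $\mu$-probability one.

Such an agent is as certain of success as before. Yet for typical sequences she is noncalibrated, and her error per day has upper limit at least $1/(24(L+1))$. Changing her prior will not remove the failure. Nor, by Proposition~\ref{main}, will exchanging conditionalization for any other deterministic method that settles each forecast by consulting finitely many other days.

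\end{document}
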